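# Minimum Number of Agents for Distributed Surrounding of a Target Region with Rotation Matrices

Claude

*Autonomous unpublished manuscript*

*Abstract*—The controller of Lou and Hong places agents around a planar convex target by means of unit complex weights. We ask how far this design extends to $\mathbb R^d$ when the weights are consistent rotation matrices and the communication graph is uniformly jointly strongly connected. Let $N(d)$ be the least number of agents for which every trajectory ending far enough from the target eventually holds it in the interior of the agents' convex hull. The natural value $d+1$ is attained only for $d=2,4,8$. In three dimensions exactly six agents are needed, and for every other $d\ge2$ we have $2d-6\log_2d\le N(d)\le 2d-\alpha(d-1)$, where $\alpha$ counts binary ones. We also find $N(d)$ exactly for all $d\le10$ and for two infinite families of dimensions.

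## I. Introduction

A group of agents that guards a region should have the region inside its convex hull. Chen, Ren and Cao [2] studied this task for stationary leaders. Lou and Hong [1] treated a general convex target in the plane, using a complex adjacency matrix to prescribe the angles between the agents' projection vectors. Proskurnikov and Cao [3] extended their convergence theorem to weighted graphs without a dwell time, again in the plane. Rotation matrices have also served as couplings in consensus [4], and [1] ends by proposing their use for surrounding in higher dimensions.

With consistent weights, such a design fixes only the relations between the projection vectors. The direction of the first vector is left to the dynamics. In the plane this is harmless, since three vectors at angles of $120^\circ$ surround the origin whichever way they point. In higher dimensions rotations do not commute, so the shape of the formation depends on that direction, and the formation may become flat or one-sided.

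This paper determines how many agents are needed to exclude such failures for all initial conditions that end far from the target. We call this number $N(d)$; to our knowledge it has not been studied before. The contributions are the following.

1) We prove that $N(d)$ exceeds the topological complexity of $\mathbb{RP}^{d-1}$. Hence $N(d)\ge2d-6\log_2d$, and $d+1$ agents suffice only for $d=2,4,8$.

2) For every $d\ne3$ we construct designs with $2d-\alpha(d-1)$ agents. We also show that $N(2^\ell+1)=N(2^\ell+2)=2^{\ell+1}+1$ for all $\ell\ge2$.

3) We prove that $N(3)=6$. The bound in 1) gives only five, and the sixth agent is forced by a second obstruction that is special to proper rotations.

4) If inconsistent weights are allowed, we show that the largest space of enclosing patterns for $d+1$ agents has dimension $\rho(d)$, the Radon–Hurwitz number.

The first values are:

| $d$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
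|---|---|---|---|---|---|---|---|---|---|
| $N(d)$ | 3 | 6 | 5 | 9 | 9 | 9 | 9 | 17 | 17 |

The bound in 1) rests on nonsingular bilinear maps, which have previously given lower bounds in motion planning [5] and phase retrieval [6]. All the topological theorems that we use are known. Constructions of bilinear maps such as Milgram's [10] do not by themselves give upper bounds here, because each of our matrices must be a rotation.

Section II collects the tools and states the problem. Section III proves the results, Section IV works out an example in $\mathbb R^3$, and Section V concludes.

*Notation*: Throughout, $d\ge2$. For a nonempty compact convex set $X$, $P_X$ is the projection onto $X$, $x^p=x-P_X(x)$, $|x|_X=|x^p|$ and $h_X(u)=\max_{x\in X}u^\top x$. The standard basis vectors are $e_j$, the all-ones vector is $\mathbf 1$, and $\iota=\sqrt{-1}$. The area of the parallelogram spanned by $u,v$ is $|u\wedge v|$. The number of ones in the binary expansion of $m$ is $\alpha(m)$. If $d$ is an odd multiple of $2^{4a+b}$ with $0\le b\le3$, then $\rho(d)=8a+2^b$.

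## II. Preliminaries and Formulation

We first list the known results to be used, and then define the enclosure problem.

### A. Preliminaries

Let $\mathcal G_{\sigma(t)}$ be a piecewise constant digraph on $\{1,\dots,n\}$ whose switching times are at least $\tau>0$ apart. Write $\mathcal N_i(t)$ for the set of $j$ such that $(i,j)$ is an arc at time $t$. The graph is *uniformly jointly strongly connected* (UJSC) if, for some $T>0$, its union over every interval $[t,t+T)$ is strongly connected. The next result is a special case of [3, Lemma 2 and Theorem 9].

**Lemma 1.** *Let $\mathcal G_\sigma$ be UJSC. If absolutely continuous functions $V_i\ge0$ satisfy $\dot V_i\le\sum_{j\in\mathcal N_i(t)}(V_j-V_i)$ almost everywhere, then they converge to a common finite limit.*

A bilinear map $f$ is *nonsingular* if $f(u,v)=0$ implies $u=0$ or $v=0$. Let $\kappa(d)$ be the topological complexity of $\mathbb{RP}^{d-1}$, normalized as in [5]. We need only the facts below. Parts (i) and (ii) are Theorems 6 and 12, Corollary 13 and the table in Section 6 of [5]. Part (iii) is Davis's theorem [7], and part (iv) is due to Hurwitz, Radon and Adams [8].

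**Lemma 2.**

*(i) A nonsingular bilinear map $\mathbb R^d\times\mathbb R^d\to\mathbb R^k$ requires $k\ge\kappa(d)$. For $d\ne2,4,8$, the least dimension of a Euclidean space in which $\mathbb{RP}^{d-1}$ immerses is $\kappa(d)-1$.*

*(ii) We have $\kappa(d)\ge d$, with equality only for $d=2,4,8$. If $d>2^\ell$, then $\kappa(d)\ge2^{\ell+1}$. Moreover, $\kappa(14)=\kappa(16)=23$.*

*(iii) For $k\ge1$, $\mathbb{RP}^{2(k+\alpha(k)-1)}$ does not immerse in $\mathbb R^{4k-2\alpha(k)}$.*

*(iv) A nonsingular bilinear map $f:\mathbb R^q\times\mathbb R^d\to\mathbb R^d$ requires $q\le\rho(d)$. For $q=\rho(d)$ there is one with $|f(v,w)|=|v||w|$.*

The last tool is a theorem of Shkliarsky; see [9, Theorem 4, Lemma 3.1 and Remark 2].

**Lemma 3.** *If finitely many closed sets cover $S^2$ and none contains two antipodal points, then some point lies in three of them.*

### B. Problem Formulation

The target is a nonempty compact convex set $X\subset\mathbb R^d$. A *design* is a strongly connected configuration graph $\mathcal G^w$ with a weight $W_{ij}\in SO(d)$ on each arc. The communication graph $\mathcal G_\sigma$ is a switching subgraph of $\mathcal G^w$, always assumed UJSC. The agents obey

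$$\dot x_i=\sum_{j\in\mathcal N_i(t)}\big(W_{ij}x_j^p-x_i^p\big),\qquad i=1,\dots,n.\tag{1}$$

For $d=2$ this is the closed loop of [1]. The map $x\mapsto x^p$ is nonexpansive, so solutions are unique and exist for all time.

The design is *consistent* if the weights multiply to $I$ along every closed directed walk. Equivalently,

$$W_{ij}=R_iR_j^\top\quad\text{for some }R_1,\dots,R_n\in SO(d).\tag{2}$$

To obtain (2), take for $R_i$ the product along any walk from $i$ to $1$. Designs are assumed consistent except in Subsection III-D. Lemma 4 below shows that all distances $|x_i(t)|_X$ tend to one limit $r^*$, the *final distance*.

**Definition 1.** System (1) *guarantees enclosure* if there is $r_0$ such that every solution with $r^*>r_0$ satisfies

$$X\subset\operatorname{int}\operatorname{conv}\{x_1(t),\dots,x_n(t)\}\quad\text{for all large }t.\tag{3}$$

The number $N(d)$ is the least $n$ for which some consistent design and some UJSC communication graph guarantee enclosure.

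**Remark 1.** A threshold is unavoidable, since agents that start in $X$ never move. We allow it to be arbitrarily large, which only strengthens the lower bounds. Theorem 1 will show that neither the target nor the communication graph affects $N(d)$.

## III. Main Results

This section answers four questions. (i) How many agents does every consistent design need? (ii) How closely can this bound be met? (iii) What happens in three dimensions? (iv) What is gained by giving up consistency?

We begin by reducing enclosure to a property of the rotations. Put $y_i=R_i^\top x_i^p$. Part (i) of the next lemma carries the planar argument of [1], [3] over to $\mathbb R^d$, and part (ii) uses the conserved quantity of [1].

**Lemma 4.** *(i) Along every solution, $y_i-y_j\to0$ for all $i,j$, and the norms $|y_i|$ have a common limit $r^*$.*

*(ii) Suppose the communication graph is fixed or undirected. Let $\pi$ be the positive left null vector of its Laplacian with $\sum_i\pi_i=1$ in the first case, and $\pi=\mathbf 1/n$ in the second. Put $\xi=\sum_i\pi_iR_i^\top x_i(0)$ and $Y=\sum_i\pi_iR_i^\top X$. Then $y_i\to\xi-P_Y(\xi)$, so $r^*=|\xi|_Y$.*

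*Proof:* (i) The gradient of $\frac12|x|_X^2$ is $x^p$. Hence $V_i=\frac12|y_i|^2$ satisfies

$$\dot V_i=\sum_{j\in\mathcal N_i(t)}\Big(V_j-V_i-\tfrac12|y_j-y_i|^2\Big).\tag{4}$$

By Lemma 1 the $V_i$ have a common limit. Integrating (4) over $I_t=[t-\tau,t+T+\tau]$ gives

$$\int_{I_t}\sum_{j\in\mathcal N_i(s)}|y_j-y_i|^2\,ds\to0\qquad(t\to\infty).$$

By the Cauchy–Schwarz inequality, $\int_{I_t}|\dot x_i|\to0$, so the oscillation of each $y_i$ on $I_t$ tends to zero. An arc that appears during $[t,t+T)$ is present for at least $\tau$ time units in $I_t$. Therefore the maximum of $|y_i(t)-y_j(t)|$ over these arcs tends to zero. They form a strongly connected graph, which proves (i).

(ii) The derivative of $R_i^\top x_i$ is $\sum_{j\in\mathcal N_i(t)}(y_j-y_i)$, so $\sum_i\pi_iR_i^\top x_i(t)\equiv\xi$. The solution is bounded. At any limit point $\bar x$, the vectors $R_i^\top\bar x_i^p$ have a common value $v$, and $R_i^\top P_X(\bar x_i)$ maximizes $x\mapsto v^\top x$ on $R_i^\top X$. Thus $\xi-v=\sum_i\pi_iR_i^\top P_X(\bar x_i)$ maximizes this function on $Y$. This says that $\xi-v=P_Y(\xi)$. $\square$

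Define the *margin* of $R_1,\dots,R_n$ by

$$\gamma=\min_{|u|=|v|=1}\ \max_{1\le i\le n}u^\top R_iv.$$

We call the rotations an *enclosing family* if $\gamma>0$. Equivalently, $0\in\operatorname{int}\operatorname{conv}\{R_iv\}$ for every $v\ne0$.

**Theorem 1.** *For any target and any UJSC communication graph, the consistent design (2) guarantees enclosure if and only if $\gamma>0$. More precisely:*

*(i) If $\gamma>0$, then (3) holds whenever $r^*>\operatorname{diam}(X)/\gamma$.*

*(ii) If $\gamma\le0$, then at every distance $r>0$ there is an equilibrium that violates (3).*

*(iii) Suppose that $\gamma\le0$, that $X$ is the unit ball, and that the graph is fixed or undirected. Then for every $r>0$ there is a nonempty open set of initial conditions for which $r^*>r$ and (3) fails.*

*Proof:* (i) By Lemma 4, $x_i^p=R_iy_1+o(1)$ and $|y_1|\to r^*$. For a unit vector $u$ we have $u^\top P_X(x_i)\ge h_X(u)-\operatorname{diam}X$. Hence, uniformly in $u$,

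$$\max_iu^\top x_i\ge h_X(u)+\gamma r^*-\operatorname{diam}X-o(1),$$

and (3) follows.

(ii) Choose unit vectors with $u^\top R_iv\le0$ for all $i$. Let $p_i\in X$ maximize $x\mapsto(R_iv)^\top x$, and set $x_i=p_i+rR_iv$. Then $x_i^p=rR_iv$, so this is an equilibrium at distance $r$. Since $u^\top x_i\le h_X(u)$ for all $i$, (3) fails.

(iii) Here $Y=X$. By Lemma 4(ii), $|\xi|>1$ implies $x_i\to R_i\xi$ and $r^*=|\xi|-1$. With $u,v$ as above, consider the conditions $|\xi|>r+1$ and $u^\top R_i\xi<1/2$ for all $i$. They are open, they hold for $\xi=(r+2)v$, and they contradict (3) because $h_X(u)=1$. $\square$

Thus $N(d)$ is the least size of an enclosing family in $SO(d)$.

**Remark 2.** At the equilibria in (ii), every error $W_{ij}x_j^p-x_i^p$ is zero. The lower bounds below therefore apply to any controller that is at rest when these errors vanish, including controllers with nonlinear or time-varying gains.

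### A. Lower Bounds

**Theorem 2.** *For every $d\ge2$,*

$$N(d)\ge\kappa(d)+1\ge2d-6\log_2d.$$

*Moreover, $N(d)=d+1$ if and only if $d\in\{2,4,8\}$.*

*Proof:* Given an enclosing family, set

$$f(u,v)=\big(u^\top(R_i-R_n)v\big)_{i=1}^{n-1}\in\mathbb R^{n-1}.\tag{5}$$

Suppose that $f(u,v)=0$ for unit vectors $u,v$. Then the $n$ numbers $u^\top R_iv$ coincide. After replacing $u$ by $-u$ if necessary, they are all nonpositive, contrary to $\gamma>0$. So $f$ is nonsingular, and $n-1\ge\kappa(d)$.

The second inequality is trivial for $d=2,4,8$. For other $d$, let $k\ge1$ be the largest integer with $2(k+\alpha(k)-1)\le d-1$. Maximality and $\alpha(k+1)\le\alpha(k)+1$ give $2k\ge d-2\alpha(k)-2$. By Lemma 2(i) and (iii),

$$\kappa(d)+1\ge4k-2\alpha(k)+3\ge2d-6\alpha(k)-1.$$

Since $2^{\alpha(k)}\le k+1\le(d+1)/2\le2d/3$, we have $6\alpha(k)+1\le6\log_2d$.

By Lemma 2(ii), $N(d)\ge d+1$, and equality requires $d\in\{2,4,8\}$. In these dimensions, identify $\mathbb R^d$ with the complex numbers, quaternions or octonions. Let $w_1,\dots,w_{d+1}$ be the unit vertices of a regular simplex centered at $0$, and put $R_iv=w_iv$. Each $R_i$ is orthogonal, and has determinant one because the unit sphere is connected. For $|v|=1$ the map $w\mapsto wv$ is a linear isometry. So the vectors $R_iv$ form a regular simplex centered at $0$, and the family is enclosing. $\square$

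### B. Constructions

Our designs start from a few rotations that satisfy a positive linear relation. One of them is then split into a cluster of nearby rotations.

**Lemma 5.** *Let $B_0=I,B_1,\dots,B_s\in SO(d)$ satisfy $\sum_{j=0}^s\mu_jB_j=0$ with all $\mu_j>0$. Let $A_1,\dots,A_k$ be skew-symmetric, where $k\ge0$. If the equations*

$$u^\top B_jv=0\ \ (0\le j\le s),\qquad u^\top A_lv=0\ \ (1\le l\le k)\tag{6}$$

*have no solution in unit vectors, then $N(d)\le s+k+1$.*

*Proof:* Put $A_0=-\sum_{l\ge1}A_l$. We claim that

$$B_1,\dots,B_s,\ \exp(\varepsilon A_0),\dots,\exp(\varepsilon A_k)$$

is an enclosing family for all small $\varepsilon>0$.

If not, then along a sequence $\varepsilon\to0$ there are unit vectors $u,v$, depending on $\varepsilon$, with $u^\top Rv\le0$ for every member $R$. Write $b_j=u^\top B_jv$ and $a_l=u^\top A_lv$. For a constant $C$ independent of $\varepsilon$,

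$$b_j\le0\ \ (j\ge1),\qquad b_0+\varepsilon a_l\le C\varepsilon^2\ \ (0\le l\le k).$$

The relation $\sum_j\mu_jb_j=0$ gives $b_0\ge0$, and averaging over $l$ gives $b_0\le C\varepsilon^2$. The same relation now shows that every $b_j$ tends to zero. Also $a_l\le C\varepsilon$ and $\sum_la_l=0$, so every $a_l$ tends to zero. A limit point of $(u,v)$ solves (6), a contradiction. $\square$

We say that skew-symmetric matrices $A_1,\dots,A_k$ *detect planes* if the numbers $u^\top A_lv$ all vanish only for linearly dependent $u,v$. In the next lemma, the count in (i) is of the same type as Milgram's [10], part (ii) uses the classical Wronskian, and the map in (iii) is taken from [11].

**Lemma 6.** *There are $k$ skew-symmetric $d\times d$ matrices that detect planes in each of the following cases:*

*(i) $d\ge2$ and $k=2d-2-\alpha(d-1)$;*

*(ii) $d\ge4$ is even and $k=2d-5$;*

*(iii) $d\le16$ and $k=22$.*

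*In case (i) with $d\ge4$, one may take $A_1=J\oplus0_2\oplus0_{d-4}$ and $A_2=0_2\oplus J\oplus0_{d-4}$, where $J$ is the planar quarter turn.*

*Proof:* (i) Put $m=d-1$, and identify $u\in\mathbb R^d$ with the polynomial $u(z)=\sum_{a=0}^mu_az^a$. For each $\ell\ge0$ write

$$u(z)=\sum_{c=0}^{2^\ell-1}z^c\,u_{\ell,c}\big(z^{2^\ell}\big),\qquad\deg u_{\ell,c}\le m_\ell:=\lfloor m/2^\ell\rfloor,$$

and define

$$\Phi_\ell(s)=\sum_c\big[u_{\ell,c}(s)v_{\ell,c}(-s)-u_{\ell,c}(-s)v_{\ell,c}(s)\big].$$

This polynomial is odd and has degree at most $2m_\ell$. It therefore has $m_\ell$ coefficients, each an alternating bilinear form in $(u,v)$. The total number of forms is $\sum_\ell m_\ell=2m-\alpha(m)$.

Suppose that they all vanish and that $v\ne0$. We show by induction that $u(z)/v(z)=g_\ell(z^{2^\ell})$ for a rational function $g_\ell$. This is clear for $\ell=0$. Assume it for $\ell$. The powers $z^c$ with $0\le c<2^\ell$ are linearly independent over the field $\mathbb R(z^{2^\ell})$, so $u_{\ell,c}=g_\ell v_{\ell,c}$ for every $c$. Hence

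$$0=\Phi_\ell(s)=\big(g_\ell(s)-g_\ell(-s)\big)\sum_cv_{\ell,c}(s)v_{\ell,c}(-s).$$

On the imaginary axis the last sum equals $\sum_c|v_{\ell,c}(s)|^2$, so it is not the zero polynomial. Thus $g_\ell$ is even, which completes the induction. When $2^\ell>m$, all $u_{\ell,c}$ and $v_{\ell,c}$ are constants. Then $g_\ell$ is constant, and $u$ is a multiple of $v$.

The coefficients of $s$ and $s^{2m-1}$ in $\Phi_0$ are nonzero multiples of $u_1v_0-u_0v_1$ and $u_mv_{m-1}-u_{m-1}v_m$. Rescaling them and permuting the coordinates gives the stated $A_1,A_2$.

(ii) Regard $u,v$ as complex polynomials of degree less than $d/2$. The Wronskian $u'v-uv'$ has degree at most $d-4$, so its coefficients give $2d-6$ real alternating forms. If they vanish and $v\ne0$, then $u=cv$ for some $c\in\mathbb C$. One more form, $\operatorname{Im}\sum_a\bar u_av_a$, forces $c$ to be real.

(iii) For pairs of octonions, take the $7+7+8$ components of $\operatorname{Im}(\bar u_1v_1)$, $\operatorname{Im}(\bar u_2v_2)$ and $u_1v_2-v_1u_2$. Suppose that they vanish. If $u_1\ne0$, then $v_1=cu_1$ with $c$ real, and $u_1(v_2-cu_2)=0$ gives $v=cu$. The case $u_2\ne0$ is symmetric. For $d<16$, restrict the forms to a subspace. $\square$

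**Theorem 3.** *For every $d\ge2$ with $d\ne3$,*

$$N(d)\le2d-\alpha(d-1).$$

*In addition, $N(d)\le2d-3$ for even $d\ge4$, $N(7)\le9$, and $N(14),N(16)\le24$.*

*Proof:* We distinguish three cases.

*Case 1: $d$ is even.* Apply Lemma 5 with $s=1$, $B_1=-I$, and $k$ matrices that detect planes. Unit vectors solving (6) would be both orthogonal and dependent. Hence $N(d)\le k+2$, and Lemma 6 gives all the claims for even $d$.

*Case 2: $d\ge7$ is odd.* Now $-I$ is not a rotation. We use three rotations in its place, chosen so that they also do the work of $A_1$ and $A_2$.

Take $A_1,\dots,A_k$ from Lemma 6(i). By compactness of the set of planes through $0$, there is $c>0$ with

$$\max_l|u^\top A_lv|\ge c\,|u\wedge v|\qquad\text{for all }u,v.\tag{7}$$

Choose $\theta\in(0,\pi)$ small, and then $\lambda\ge1$ large, so that

$$\tan\frac\theta2+\frac2{\lambda\sin\theta}<c.\tag{8}$$

With $E=\exp(-\theta J)$, define

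$$\begin{aligned}
B_1&=(-E)\oplus(-I_2)\oplus\operatorname{diag}(1,-1)\oplus(-I_{d-6}),\\
B_2&=(-I_2)\oplus(-E)\oplus\operatorname{diag}(-1,1)\oplus(-I_{d-6}),\\
B_3&=E\oplus E\oplus(-I_2)\oplus I_{d-6}.
\end{aligned}$$

These are rotations because $d$ is odd, and $I+B_1+B_2+B_3=0$. Let $G=I_4\oplus\lambda I_{d-4}$. We apply Lemma 5 to these rotations and the $k-2$ matrices $GA_lG$, $l\ge3$.

Suppose that unit vectors $u,v$ solve the resulting system (6). Then $u\perp v$. For $l=1,2$, let $\Pi_l$ be the projection onto the $l$-th planar block. We have

$$I+B_l=\sin\theta\,A_l+(1-\cos\theta)\Pi_l+2e_{4+l}e_{4+l}^\top$$

and $GA_lG=A_l$. Consequently,

$$|(Gu)^\top A_l(Gv)|\le\tan\frac\theta2+\frac{2|u_{4+l}|}{\sin\theta},\qquad l=1,2.\tag{9}$$

For $l\ge3$ the left side is zero.

Put $D=|Gu\wedge Gv|$, so that $D^2=\sum_{a<b}G_{aa}^2G_{bb}^2(u_av_b-u_bv_a)^2$. Then $D\ge|u\wedge v|=1$. Keeping only the terms that contain a fixed index $b\ge5$ gives $D\ge\lambda|v_bu-u_bv|\ge\lambda|u_b|$. By (8), the right side of (9) is therefore less than $cD$. This contradicts (7) for the pair $Gu,Gv$. Thus $N(d)\le3+(k-2)+1=2d-\alpha(d-1)$.

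*Case 3: nine agents for $d=5$ and $d=7$.* We use unit vectors $w_1,\dots,w_s$ and skew-symmetric matrices $J_1,\dots,J_s$, specified below, such that

$$\sum_jw_jw_j^\top=\beta I,\qquad J_j^2=w_jw_j^\top-I,\qquad\sum_jJ_j=0,\qquad0<\beta\le\tfrac87.\tag{10}$$

Fix $\theta\in(0,\pi)$ with $\cos\theta=-7/27$, so that $\tan^2(\theta/2)=17/10$. Put

$$B_j=\exp(\theta J_j)=\cos\theta\,I+(1-\cos\theta)w_jw_j^\top+\sin\theta\,J_j.$$

Then $\sum_{j\ge1}B_j=\beta(1+(d-1)\cos\theta)I$. This is a negative multiple of $I$, which gives the relation required in Lemma 5.

Let unit vectors $u,v$ solve (6), and set $c_j=(u^\top w_j)(v^\top w_j)$. Then $u\perp v$ and $u^\top J_jv=-\tan(\theta/2)\,c_j$. By (10), $\sum_jc_j=0$ and $\sum_j|c_j|\le\beta$. Hence $|c_j|\le\beta/2$ and $\sum_jc_j^2\le\beta^2/2$. It follows that

$$\sum_j(u^\top J_jv)^2\le\tfrac{17}{20}\beta^2<\beta.\tag{11}$$

In each dimension we choose the data so that the left side must equal $\beta$.

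For $d=7$, take $s=8$ and $k=0$. Let the $w_j$ form a regular simplex centered at $0$, and let $J_jv=w_j\times v$, using the seven-dimensional cross product. Then (10) holds with $\beta=8/7$. Since $u^\top J_jv=w_j^\top(v\times u)$ and $|v\times u|=1$, the left side of (11) equals $\beta$.

For $d=5$, take $s=5$ and $k=3$, with indices modulo $5$. Let $w_j=e_j$ and

$$J_j=K_j-K_j^\top,\qquad K_j=e_{j+1}e_{j+3}^\top-e_{j+2}e_{j+4}^\top.$$

Then (10) holds with $\beta=1$. The vectors $h_j=J_j\mathbf 1$ are the cyclic shifts of $(0,1,-1,-1,1)$. This sequence has cyclic autocorrelation $4$ at shift zero and $-1$ at every other shift, so $\sum_jh_jh_j^\top=5I-\mathbf 1\mathbf 1^\top$.

Identify $\mathbf 1^\perp$ isometrically with the quaternions. Let $A_1,A_2,A_3$ act there as left multiplication by the three imaginary units, and let them vanish on $\mathbf 1$. The equations $u^\top A_lv=0$ force the projections of $u,v$ onto $\mathbf 1^\perp$ to be dependent. So the plane of $u,v$ has an orthonormal basis $\mathbf 1/\sqrt5,\ f$ with $f\perp\mathbf 1$. Then $u^\top J_jv=\pm f^\top h_j/\sqrt5$, and the left side of (11) equals $1=\beta$.

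In both dimensions (6) has no solution in unit vectors, and $s+k+1=9$. $\square$

The upper and lower bounds now meet in infinitely many dimensions.

**Theorem 4.** *For every $\ell\ge2$,*

$$N(2^\ell+1)=N(2^\ell+2)=2^{\ell+1}+1.$$

*Also, $N(7)=9$ and $N(14)=N(16)=24$.*

*Proof:* Theorem 2 and Lemma 2(ii) give the lower bounds. Theorem 3 gives the upper bounds, using $2d-1$ for $d=2^\ell+1$ and $2d-3$ for $d=2^\ell+2$. $\square$

**Remark 3.** The logarithmic term in Theorem 2 has the right order. For $d=2^\ell$, Theorems 2 and 3 give $\ell\le2d-N(d)\le6\ell$.

### C. Special Case: $d=3$

In three dimensions, both the bound of Theorem 2 and the formula of Theorem 3 equal five. Nevertheless, five agents are not enough.

**Theorem 5.** *$N(3)=6$. That is, for any five rotations of $\mathbb R^3$ there is a unit vector whose five images lie in a closed hemisphere, and there are six rotations with no such vector.*

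*Proof:* Sufficiency of six. Apply Lemma 5 to the four diagonal matrices in $SO(3)$, whose sum is zero. The equations $u^\top B_jv=0$ say that $u$ and $v$ have disjoint supports. One of them is then a multiple of a basis vector, so $u\times v$ is nonzero and has a zero coordinate. Choose $A_1,A_2$ so that their equations say that the three coordinates of $u\times v$ are equal. Then (6) has no solution in unit vectors, and $N(3)\le3+2+1$.

Necessity of six. Suppose that $R_1,\dots,R_5$ is an enclosing family; smaller families are included by repeating a member. The margin is continuous in the rotations. Each function $\det(R_i+R_j)$ is analytic and not identically zero on the connected manifold $SO(3)^5$. After a small perturbation we may therefore assume that

$$R_iv\ne-R_jv\qquad\text{for all }i,j\text{ and all }v\in S^2.\tag{12}$$

For $v\in S^2$, consider the set of weights that balance the five vectors:

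$$\Lambda(v)=\Big\{\mu\in\mathbb R^5:\ \mu\ge0,\ \sum_i\mu_i=1,\ \sum_i\mu_iR_iv=0\Big\}=\Lambda(-v).$$

The origin is interior to $\operatorname{conv}\{R_iv\}$. Hence $\Lambda(v)$ contains a strictly positive point, and the $4\times5$ matrix with columns $(R_iv,1)$ has rank four. Let $\delta(v)\ne0$ be the vector of its signed maximal minors, which spans its kernel. Then $\Lambda(v)$ is a segment parallel to $\delta(v)$. The entries of $\delta$ are homogeneous cubics in $v$, so $\delta(-v)=-\delta(v)$.

Define

$$M_i=\{v\in S^2:\ \delta_i(v)\le0\ \text{ and }\ \mu_i=0\text{ for some }\mu\in\Lambda(v)\}.$$

These five sets are closed, by compactness of the simplex. Let $\mu^+(v)$ be the endpoint of $\Lambda(v)$ in the direction $\delta(v)$. Some coordinate with $\delta_i(v)<0$ vanishes at that endpoint, so the $M_i$ cover $S^2$.

Conversely, let $v\in M_i$. If $\delta_i(v)$ were zero, then $\mu_i$ would vanish on the whole segment, including its strictly positive point. Thus $\delta_i(v)<0$, and the point of the segment with $\mu_i=0$ must be $\mu^+(v)$. Since $\delta$ is odd, no $M_i$ contains two antipodal points.

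By Lemma 3, some $v$ lies in three of the sets. Then $\mu^+(v)$ has at most two nonzero coordinates. So the origin is a convex combination of two of the unit vectors $R_iv$, and these two vectors are opposite. This contradicts (12). $\square$

**Remark 4.** The determinant is used only to obtain (12), and it cannot be dispensed with. If improper orthogonal weights are allowed, the proof of Lemma 5 applies with $B_1=-I$ and a basis of the skew-symmetric $3\times3$ matrices, and it gives an enclosing family of five. By Theorems 3 and 5, three is the only dimension $d\ge2$ in which rotations require $2d$ agents.

### D. Inconsistent Case

We now allow arbitrary weights in $SO(d)$. A *pattern* is a tuple $(z_1,\dots,z_n)$ with $z_i=W_{ij}z_j$ on every arc of $\mathcal G^w$. The patterns form a linear space of dimension $q\le d$, and $q=d$ exactly when the design is consistent.

In the plane, inconsistency forces $q=0$, and on a fixed graph all agents then approach the target [1, Theorem 2]. In higher dimensions an inconsistent cycle may instead restrict the direction of the formation. The next theorem shows how severe this restriction must be if only $d+1$ agents are available.

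**Theorem 6.** *Consider the designs on $d+1$ agents in which every nonzero pattern satisfies $0\in\operatorname{int}\operatorname{conv}\{z_i\}$. The largest dimension of the pattern space of such a design is $\rho(d)$.*

*Proof:* Send a pattern $z$ and a vector $u$ to $\big(u^\top(z_i-z_{d+1})\big)_{i=1}^d$. As for (5), this bilinear map is nonsingular. Hence $q\le\rho(d)$ by Lemma 2(iv).

For $d=2,4,8$, Theorem 2 gives equality. For other $d$ we have $\rho(d)\le d-2$. Let $F\subset\mathbb R^d$ be the span of the first $\rho(d)$ basis vectors, and let $f:F\times\mathbb R^d\to\mathbb R^d$ be the norm-multiplicative map of Lemma 2(iv). Take unit vectors $w_1,\dots,w_{d+1}$ forming a regular simplex centered at $0$. Extend each isometry $v\mapsto f(v,w_i)$ from $F$ to a rotation $R_i$. For $0\ne v\in F$, the vectors $R_iv$ form a regular simplex centered at $0$.

Since $F$ has codimension at least two, there are diagonal matrices $H_1,H_2\in SO(d)$ whose common fixed space is $F$. On the complete digraph use the weights (2), except that

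$$W_{21}=R_2H_1R_1^\top,\qquad W_{32}=R_3H_2R_2^\top.$$

The unmodified arcs force $z_i=R_iv$ for a common $v$, and the two modified arcs then say exactly that $v\in F$. $\square$

**Remark 5.** In odd dimensions $\rho(d)=1$, so the directions of such a formation are fixed in advance up to a common sign. The saving in agents also depends on reliable links. If the two modified arcs fail permanently, the remaining design is strongly connected and consistent, and Theorem 2 applies again.

## IV. Example

We compare two consistent designs in $\mathbb R^3$. The target is the unit ball and the communication graph is undirected. By Lemma 4, $x_i(t)\to R_i\xi$ whenever $|\xi|>1$.

**Four agents.** Take the four diagonal rotations. For $\xi$ parallel to $(1,1,1)$, the limit is a regular tetrahedron. In general its faces lie at distance $(\xi_1^{-2}+\xi_2^{-2}+\xi_3^{-2})^{-1/2}$ from the origin, and it is flat if a coordinate of $\xi$ vanishes. Enclosure thus fails on the whole slab $|\xi_3|<1$, however large $|\xi|$ is. The proportion of failing directions does tend to zero as $|\xi|\to\infty$, which illustrates that our lower bounds concern the worst case.

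**Six agents.** The following optimal design needs no small parameter. Write $\mathbb R^3=\mathbb C\times\mathbb R$ and $\omega=e^{2\pi\iota/3}$. The map

$$Q_{a,j}(z,h)=\frac{\big(z-a^2\omega^{2j}\bar z+2a\omega^jh,\ \ (1-a^2)h-2a\operatorname{Re}(\bar\omega^jz)\big)}{1+a^2}$$

is a rotation by $2\arctan a$ about a horizontal axis. Let $H(z,h)=(-z,h)$, $a=\sqrt{1/2}$ and $b=\sqrt{3/2}$. We use the six rotations $Q_{a,j}$ and $Q_{b,j}H$, $j=0,1,2$.

For $u=(\zeta,\eta)$ and $v=(z,h)$, expansion gives

$$(1+a^2)\,u^\top Q_{a,j}v=c+\operatorname{Re}(\omega^jp_1),\qquad(1+b^2)\,u^\top Q_{b,j}Hv=-c+\operatorname{Re}(\omega^jp_2),$$

where

$$c=\operatorname{Re}(\bar\zeta z)+\tfrac12\eta h,\qquad p_1=2a(\bar\zeta h-\eta\bar z)-a^2\zeta z,\qquad p_2=2b(\bar\zeta h+\eta\bar z)+b^2\zeta z.$$

These six values sum to zero. If none is positive, then $c=p_1=p_2=0$, and hence

$$4\bar\zeta h=(a-b)\zeta z,\qquad4\eta\bar z=-(a+b)\zeta z.$$

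Suppose that $u,v\ne0$. If $\zeta z=0$, these equations force $\zeta=z=0$, and then $c=\eta h/2\ne0$. Otherwise, rescale $u,v$ so that $|\zeta|=|z|=1$. The product of the two equations gives $|\eta h|=1/16$, and their quotient gives $\bar\zeta z=\pm1$. Again $c\ne0$.

The family is therefore enclosing. By Theorem 1, these six agents enclose the ball from every initial condition with $|\xi|$ sufficiently large.

## V. Conclusion

The convergence of the surrounding controller carries over to every dimension, but the number of agents needed for enclosure is governed by topology. With consistent rotation weights, a guarantee for all sufficiently distant trajectories takes six agents in $\mathbb R^3$ and $2d-O(\log d)$ agents in $\mathbb R^d$. A simplex of agents suffices only in dimensions two, four and eight.

Two questions remain open. We do not know whether $N(d)=\kappa(d)+1$ for every $d\ne3$, although this holds in all the other dimensions settled here. Also, the clustered designs of Lemma 5 may have small margins and so require large distances, and the best trade-off between the number of agents and the margin is unknown.

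## References

Statement numbers in [1], [3], [5] and [9] refer to the arXiv versions.

[1] Y. Lou and Y. Hong, "Distributed surrounding design of target region with complex adjacency matrices," *IEEE Trans. Autom. Control*, vol. 60, pp. 283–288, 2015. Complete version: arXiv:1510.05773.

[2] F. Chen, W. Ren, and Y. Cao, "Surrounding control in cooperative agent networks," *Systems Control Lett.*, vol. 59, pp. 704–712, 2010.

[3] A. V. Proskurnikov and M. Cao, "Differential inequalities in multi-agent coordination and opinion dynamics modeling," *Automatica*, vol. 85, pp. 202–210, 2017. arXiv:1610.03373.

[4] W. Ren, "Collective motion from consensus with Cartesian coordinate coupling," *IEEE Trans. Autom. Control*, vol. 54, pp. 1330–1335, 2009.

[5] M. Farber, S. Tabachnikov, and S. Yuzvinsky, "Topological robotics: motion planning in projective spaces," *Int. Math. Res. Not.*, no. 34, pp. 1853–1870, 2003. arXiv:math/0210018.

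[6] Y. Wang and Z. Xu, "Generalized phase retrieval: measurement number, matrix recovery and beyond," *Appl. Comput. Harmon. Anal.*, vol. 47, pp. 423–446, 2019.

[7] D. M. Davis, "A strong nonimmersion theorem for real projective spaces," *Ann. of Math.*, vol. 120, pp. 517–528, 1984.

[8] J. F. Adams, "Vector fields on spheres," *Ann. of Math.*, vol. 75, pp. 603–632, 1962.

[9] G. Simonyi, G. Tardos, and S. T. Vrećica, "Local chromatic number and distinguishing the strength of topological obstructions," *Trans. Amer. Math. Soc.*, vol. 361, pp. 889–908, 2009. arXiv:math/0502452.

[10] R. J. Milgram, "Immersing projective spaces," *Ann. of Math.*, vol. 85, pp. 473–482, 1967.

[11] R. Brasil, A. C. Ferreira, and L. Vandembroucq, "Maps from Grassmannians of 2-planes to projective spaces," arXiv:2501.13590, 2025.
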